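\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\mathcal{L}}
\newcommand{\lest}{\tilde{l}}
\newcommand{\Xest}{\tilde{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Handicap}{\textsc{Handicap}}
\newcommand{\RaceTA}{\textsc{RaceTA}}
\newcommand{\AuditTA}{\textsc{AuditTA}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Algorithm Selection with No Bound on Runtimes:\\
Tight Regret in the Geometric Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When online algorithm selection is treated as a bandit problem, the regret
grows with the largest runtime, whether or not this is known in advance. We ask
whether such a bound can be dropped altogether if performance is measured by the
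geometric mean of runtimes. This is impossible for a selector that picks one of
$N$ solvers per instance. We show that it is possible for one that races the
solvers with random shares of the machine, even if it only sees who wins. Its
minimax regret in log runtime on $M$ instances is $\Theta(N^{1/3}M^{2/3})$ for
$M\ge N$, and $\Theta(M\log(2N/M))$ for $M\le N$. If the selector may also keep
working on an instance that is already solved, and is charged for this, the
minimax regret is $\Theta((M\log N)^{2/3}+\sqrt M\log N)$. All constants are
absolute. Runtimes are arbitrary and may be infinite. For countably many
solvers, we also determine the optimal one-time cost of approaching a solver
with an $n$-bit index, which is of order $n^2\log n$.
\end{abstract}

\section{Introduction}

Hard computational problems usually come with many solvers, and it is rarely
clear beforehand which of them suits the instances at hand. Algorithm selection
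\cite{rice} aims to make this choice automatically. In its \emph{online} form,
the selector learns while it solves a sequence of instances, and all the time it
spends on learning counts against it.

Gagliolo and Schmidhuber \cite{gs08} cast this task as a bandit problem whose
losses are runtimes. They point out that runtimes range over many orders of
magnitude, so that no sensible bound on losses can be fixed in advance, and they
give a bandit solver that does not need to be told one. The bound must still
exist, however, and their regret grows with it. They also report that an earlier
method \cite{gs06}, which \emph{mixes} the shares of machine time proposed by
different allocators, did better in experiments than \emph{picking} one
allocator. They have no regret bound for mixing, one obstacle being that the
loss is not convex in the share.

Quantities that range over many orders of magnitude are normally compared by
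their ratios, and ratios are summarized by the geometric mean \cite{fleming}.
The difficulty of each instance cancels from such a comparison. This suggests a
question: \emph{can a selector match the geometric mean runtime of the best
solver at a rate that involves no bound on runtimes, known or unknown?}

We show that the answer depends on what the selector is allowed to do. Picking
is not enough. Mixing is enough, provided that the shares are drawn at random
over all scales. For small $\varepsilon$, it takes $\Theta(N/\varepsilon^3)$
instances to come within a factor $1+\varepsilon$ of the best of $N$ solvers. A
third option is to let several solvers finish the same instance. This is the
costly ingredient of offline training that \cite{gs08} set out to avoid. In the
geometric mean it turns out to be exponentially better in $N$: with its cost
included, $\Theta(\log^2N/\varepsilon^3)$ instances are necessary and
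sufficient. To our knowledge these are the first regret bounds for log runtime
that hold uniformly over all runtime sequences. They are tight up to absolute
constants for every $N$ and every number of instances.

Section~\ref{related} places the problem among earlier ones.
Section~\ref{games} defines the games, and the random share on which both of our
selectors rely. Section~\ref{algs} gives the selectors and their regret, and
Section~\ref{lower} gives matching lower bounds. Section~\ref{infinite} treats
countably many solvers, and Section~\ref{concl} discusses limits and open
questions. Proofs are collected in the appendix.

\section{Related work}\label{related}

Three distinctions help to locate our setting.

{\bf Total time vs.\ other criteria.} Work on algorithm portfolios
\cite{huberman,gomes} and on learning them online \cite{gs06,gs08,streeter}
mostly concerns total or expected time. The regret bounds of \cite{streeter},
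and the censored bandit model of \cite{tornede}, rely on a cap on the time spent
per instance. Other preferences over runtimes are studied in \cite{graham}.

{\bf Unknown bound vs.\ no bound.} The problem posed in \cite{gs08} is now well
understood \cite{hadiji,putta,chen}. With $N$ arms, $M$ trials and losses of
unknown magnitude $\ell_\infty$, the optimal regret is
$\Theta(\ell_\infty\sqrt{NM})$. Gerchinovitz and Lattimore \cite{gl} show that
$\ell_\infty$ cannot be replaced by the \emph{effective range}, that is, the
largest difference between two losses of the same trial. They hide small
differences under noise common to all arms, and our main lower bound borrows
this device.

{\bf One observation vs.\ several.} Regret does scale with the effective range
given suitable side information \cite{cbs}, or given one free extra observation
per trial, from which Thune and Seldin \cite{thune} estimate loss differences.
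If observations have a fixed price and losses are bounded, the regret is
$N^{1/3}M^{2/3}$ up to logarithmic factors \cite{seldin,tsuchiya}. The same rate
holds for the Borda score in adversarial dueling bandits \cite{saha}.

These last results are the closest to ours, and the exponent $2/3$ is familiar
from them. They do not cover our games. Here even the effective range is
unbounded, observing a second loss may take forever, and a race reveals only the
runtime of its winner. We must also rule out that some adaptive schedule obtains
information cheaply, as there is no fixed list of prices.

Several of our tools are standard. We use the square root regularizer of
\cite{ab,zs}, random full observations as in label efficient prediction
\cite{cls}, and a weight update in the style of specialist experts
\cite{freund}. One lower bound adapts the argument for apple tasting
\cite{apple}. Our shares decay polynomially with a random rank, and in this they
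resemble hyperbolic dovetailing \cite{kirkpatrick}, which concerns a single
instance.

Finally, Levin search \cite{levin} loses a factor $2^{O(n)}$ on each instance
against a program of $n$ bits. Incremental versions adapt the shares across
instances \cite{oops}. Hutter \cite{hutter} trades the factor for an additive
constant, for programs whose correctness and time bounds are provable.
Section~\ref{infinite} considers programs that can only be run.

\section{Algorithm selection as a race}\label{games}

There are $N\ge2$ arms and $M\ge1$ trials. An arm is any process that can be
suspended and resumed, such as a solver or one of the time allocators of
\cite{gs08}. On instance $i$, arm $j$ needs time $t_j(i)\in(0,\infty]$. These
values are fixed before play. We assume only that each instance is solved by
some arm. We write $\tau_j(i)=\log t_j(i)$, with natural logarithms, and omit
$i$ within a trial.

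The selector follows a \emph{schedule}: after total time $u$, arm $j$ has
received time $y_j(u)$, where the $y_j$ are nonnegative, continuous and
nondecreasing, and $\sum_jy_j(u)=u$. A static \emph{share} $\mathbf s$ is the
case $y_j(u)=s_ju$. Arm $j$ finishes when $y_j$ reaches $t_j$. The selector sees
only which arms finish and when. It may randomize, and its own bookkeeping is
free. We consider three games.
\begin{itemize}
\item In the \emph{bandit game}, one arm per trial is run until it finishes.
\item In the \emph{race game}, any schedule is allowed, and the trial ends when
the first arm finishes.
\item In the \emph{overtime game}, the selector may continue past that moment,
adapt its schedule to what it sees, and end the trial when it chooses.
\end{itemize}
Let $T(i)$ be the whole time spent in trial $i$. The regret against an arm $k$
whose runtimes are all finite is
\begin{equation}
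R_k(M)=\E\sum_{i=1}^M\log\frac{T(i)}{t_k(i)} .
\end{equation}
Thus $\exp(R_k(M)/M)$ is the geometric mean slowdown relative to arm $k$. Upper
bounds below hold for every such $k$. The \emph{minimax regret} is the infimum
over selectors of the supremum of $R_k(M)$ over runtimes and $k$.

The bandit game is settled by known results. If runtimes lie in $[1,\lmax]$, the
losses $\tau_j$ are arbitrary numbers in $[0,\log\lmax]$. For $M\ge N$ the
minimax regret is then $\Theta(\sqrt{NM}\log\lmax)$ \cite{auer,ab}, and without
a bound it is infinite. In the race game the uniform share has regret at most
$M\log N$, which is finite but linear in $M$.

To do better, we give most of the machine to a random \emph{leader}, and let the
other arms compete with random \emph{handicaps} (Alg.~\ref{handicap}). Put
$G(b)=2(e^{b/2}-1)$ for $b\ge0$, and $G(b)=0$ for $b<0$.

\begin{algorithm}[ht]
\caption{\Handicap$(\mathbf p,\mathbf q)$ A race with a random share.}
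\label{handicap}
\begin{algorithmic}
\STATE distribution $\mathbf p$ on the arms; intensities $q_j>0$
\STATE draw a leader $I\sim\mathbf p$
\STATE independently draw handicaps $b_1,\dots,b_N$, with
$P(b_j>b)=e^{-q_jG(b)}$
\STATE set $w_I=1$, $w_j=e^{-b_j}$ for $j\ne I$, and $W=\sum_jw_j$
\STATE run the share $s_j=w_j/W$ until some arm $J$ finishes
\end{algorithmic}
\end{algorithm}

The race lasts $We^Z$, where
\begin{equation}
Z=\min\{\tau_I,\ \min_j(\tau_j+b_j)\}.
\end{equation}
Including $j=I$ in the inner minimum changes nothing. Define
$F(z)=\sum_{j:\tau_j\le z}p_j$ and $H(z)=\sum_jq_jG(z-\tau_j)$. By independence,
\begin{equation}\label{tail}
P(Z>z)=(1-F(z))\,e^{-H(z)} .
\end{equation}
The handicap $b_j$ has hazard rate $q_je^{b/2}$, so
$\E e^{-b_j}\le\int_0^\infty q_je^{-b/2}db=2q_j$. Hence
\begin{equation}\label{overhead}
\E\log W\le\log\Big(1+2\sum_jq_j\Big).
\end{equation}
The point of this choice is that large runtime ratios are cheap to detect. A
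share of $e^{-b}$ suffices to expose an arm that is $e^b$ times faster than the
leader. We can therefore try handicap $b$ at a rate that grows like $e^{b/2}$.
Both the cost of these attempts and the variance of the resulting estimates are
then integrable over all $b\ge0$, and no truncation is needed.

\section{Two algorithms for games with no bound on runtimes}\label{algs}

\RaceTA{} (Alg.~\ref{race}) plays the race game. It learns only when the leader
is beaten, and it never reads a clock.

\begin{algorithm}[ht]
\caption{\RaceTA$(N,M)$ A selector for the race game.}\label{race}
\begin{algorithmic}
\STATE set $\gamma=\max\{(N/M)^{1/3},N/M\}$, $\eta=\frac12\sqrt{\gamma/M}$,
and $\tilde L_j=0$ for all $j$
\FOR{$i=1,\dots,M$}
\STATE let $\mathbf p$ minimize $\eta\sum_jp_j\tilde L_j-2\sum_j\sqrt{p_j}$
over all distributions
\STATE run \Handicap$(\mathbf p,\mathbf q)$ with $q_j=\gamma(p_j+1/N)$
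\STATE set $\lest_j=0$ for all $j$
\IF{$J\ne I$}
\STATE set $V=e^{-b_J/2}/q_J$, \ $\lest_J=-V$, \ $\lest_I=Vp_J/p_I$
\ENDIF
\STATE add $\lest_j$ to $\tilde L_j$ for all $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thrace}
For all runtimes, \RaceTA$(N,M)$ satisfies
\[
R_k(M)\le
\begin{cases}
12\,N^{1/3}M^{2/3}, & M\ge N,\\
M\log(1+4N/M)+8M, & M\le N.
\end{cases}
\]
\end{theorem}

\AuditTA{} (Alg.~\ref{audit}) plays the overtime game. After a race it sometimes
\emph{audits} a set of arms, by running each of them up to a random cutoff. Arms
may be audited with different probabilities, which will be useful in
Section~\ref{infinite}. Put $B(x)=8(e^{x/8}-1)$.

\begin{algorithm}[ht]
\caption{\AuditTA$(\lambda,\boldsymbol\pi,\boldsymbol\alpha)$ A selector for the
overtime game.}\label{audit}
\begin{algorithmic}
\STATE rate $\lambda\in(0,1/8]$; audit probabilities $\alpha_j\in(0,1]$
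\STATE initial weights $v_j=\pi_j>0$, with $\sum_j\pi_j\le1$
\FOR{$i=1,2,\dots$}
\STATE run \Handicap$(\mathbf p,\lambda\mathbf p)$ with
$p_j\propto\alpha_jv_j$; compute $Z$ from its duration
\STATE draw $U$ uniformly in $[0,1]$, and $\beta$ exponential with mean $8$
\FOR{each $j$ in $A=\{j:\alpha_j\ge U\}$}
\STATE run arm $j$ until it has finished or has received time $e^{Z+\beta}$
\STATE set $\Xest_j=Z-\tau_j$ if $\tau_j\le Z$, and
$\Xest_j=-B(\min\{\tau_j-Z,\beta\})$ otherwise
\STATE multiply $v_j$ by $\exp(\lambda\Xest_j-178\lambda^2)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thaudit}
For all runtimes and all $M$, \AuditTA{} satisfies
\begin{equation}\label{general}
R_k(M)\le M\Big(180\lambda+8\max_j\alpha_j+\E\log(1+|A|)\Big)
+\frac{\log(1/\pi_k)}{\lambda\alpha_k}.
\end{equation}
In particular, let $\theta=\min\{1,(M^{-1}\log^2N)^{1/3}\}$. With
$\lambda=\theta/8$, $\pi_j=1/N$ and $\alpha_j=\frac12(\theta M)^{-1/2}$,
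\[
R_k(M)\le46\max\{(M\log N)^{2/3},\ \sqrt M\log N\}.
\]
\end{theorem}

Both proofs are in the appendix. The main step for Theorem~\ref{thaudit} is that
the total weight does not grow in expectation, although the estimates are
unbounded in both directions. When the runtimes are far apart, the race gains
enough over its leader to pay for their spread.

\section{Lower bounds}\label{lower}

The following bounds apply to all selectors, including those that read the clock
and change their shares during a trial. Here $c>0$ is an absolute constant.

\begin{theorem}\label{thracelow}
In the race game:
\begin{itemize}
\item[(a)] if runtimes lie in $[1,\lmax]$ for a known $\lmax\ge2$, the minimax
regret is at least
$c\min\{M,\ \sqrt{NM}\log\lmax,\ N^{1/3}M^{2/3}\}$;
\item[(b)] if runtimes are unrestricted and $r=N/M\ge e$, it is at least
$M(\log r-\log\log r-3)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thoverlow}
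In the overtime game with unrestricted runtimes, the minimax regret is at least
$c\max\{(M\log N)^{2/3},\ \sqrt M\log N\}$.
\end{theorem}

Taking $\lmax$ large in Theorem~\ref{thracelow}(a), the four theorems determine
the minimax regret for unrestricted runtimes:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
game & few instances & many instances\\
\hline
race & $\Theta(M\log(2N/M))$, \ $M\le N$ & $\Theta(N^{1/3}M^{2/3})$, \ $M\ge N$\\
overtime & $\Theta(\sqrt M\log N)$, \ $M\le\log^2N$ &
$\Theta((M\log N)^{2/3})$, \ $M\ge\log^2N$\\
\hline
\end{tabular}
\end{center}
When $N/M\to\infty$, the leading constant of the race game is also determined:
the regret is $(1+o(1))M\log(N/M)$.

Theorem~\ref{thracelow} further shows when a reduction to the bandit game loses
nothing. For $M\ge N$ and runtimes in a known range $[1,\lmax]$, $\lmax\ge2$,
the race game has minimax regret
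\[
\Theta\big(\min\{\sqrt{NM}\log\lmax,\ N^{1/3}M^{2/3}\}\big).
\]
Picking is thus as good as mixing, up to constants, exactly when
$M=\Omega(N\log^6\lmax)$.

\section{Infinitely many arms}\label{infinite}

Now let the arms be $j=1,2,\dots$, for instance all programs, each followed by a
check of its output. Let $n_j$ be the number of binary digits of $j$. We assume
$\inf_jt_j(i)>0$ in each trial.

\begin{theorem}\label{thinf}
For each $\varepsilon\in(0,1)$ there is a selector for the overtime game such
that, for all runtimes, all $k$ and all $M$,
\[
R_k(M)\le\varepsilon M+O\big(\varepsilon^{-2}n_k^2\log(2n_k/\varepsilon)\big).
\]
Conversely, if a selector satisfies $R_k(M)\le CM+\Phi(n_k)$ for all runtimes,
all $k$ and all $M$, where $C\ge0$ is any constant, then
$\limsup_n\Phi(n)/(n^2\log n)>0$.
\end{theorem}

Thus the geometric mean slowdown against any $n$-bit program falls below any
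fixed constant greater than $1$ after $O(n^2\log n)$ instances. The converse
concerns black box arms, and makes no claim about a particular universal
machine.

\section{Conclusions}\label{concl}

In the geometric mean, online algorithm selection needs no bound on runtimes,
provided that the machine can be shared. We determined the minimax regret up to
constants, both for selectors that stop at the first solution and for those that
may continue. The second kind needs exponentially fewer instances in terms of
the number of solvers.

The guarantees concern the geometric mean only. An audit can multiply the time
of one trial by $N$ or more, so \AuditTA{} is not suited to a user who pays for
total time. The constants have not been optimized, and we have run no
experiments.

Two questions remain open. One is the leading constant of the term
$\sqrt M\log N$. The other is the optimal regret in the race game against the
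best fixed \emph{share}, which may be faster than every single arm.

\begin{thebibliography}{99}\small
\bibitem{ab} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and
stochastic bandits. In \emph{COLT}, 2009.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The
nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{cls} N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with
label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
\bibitem{cbs} N. Cesa-Bianchi and O. Shamir. Bandit regret scaling with the
effective loss range. arXiv:1705.05091.
\bibitem{chen} M. Chen and X. Zhang. Scale-free adversarial reinforcement
learning. arXiv:2403.00930.
\bibitem{fleming} P. Fleming and J. Wallace. How not to lie with statistics: the
correct way to summarize benchmark results. \emph{Commun. ACM}, 29, 1986.
\bibitem{freund} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and
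combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem{gs06} M. Gagliolo and J. Schmidhuber. Learning dynamic algorithm
portfolios. \emph{Ann. Math. Artif. Intell.}, 47, 2006.
\bibitem{gs08} M. Gagliolo and J. Schmidhuber. Algorithm selection as a bandit
problem with unbounded losses. arXiv:0807.1494.
\bibitem{gl} S. Gerchinovitz and T. Lattimore. Refined lower bounds for
adversarial bandits. arXiv:1605.07416.
\bibitem{gomes} C. Gomes and B. Selman. Algorithm portfolios.
\emph{Artif. Intell.}, 126, 2001.
\bibitem{graham} D. Graham, K. Leyton-Brown and T. Roughgarden. Formalizing
preferences over runtime distributions. arXiv:2205.13028.
\bibitem{hadiji} H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed
bandits. arXiv:2006.03378.
\bibitem{apple} D. Helmbold, N. Littlestone and P. Long. Apple tasting.
\emph{Inf. Comput.}, 161, 2000.
\bibitem{huberman} B. Huberman, R. Lukose and T. Hogg. An economics approach to
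hard computational problems. \emph{Science}, 275, 1997.
\bibitem{hutter} M. Hutter. The fastest and shortest algorithm for all
well-defined problems. arXiv:cs/0206022.
\bibitem{kirkpatrick} D. Kirkpatrick. Hyperbolic dovetailing. In \emph{ESA},
2009.
\bibitem{ls} T. Lattimore and Cs. Szepesv\'ari. \emph{Bandit Algorithms}.
Cambridge University Press, 2020.
\bibitem{levin} L. Levin. Universal sequential search problems.
\emph{Probl. Inf. Transm.}, 9, 1973.
\bibitem{putta} S. R. Putta and S. Agrawal. Scale free adversarial multi armed
bandits. arXiv:2106.04700.
\bibitem{rice} J. Rice. The algorithm selection problem. \emph{Adv. Comput.},
15, 1976.
\bibitem{saha} A. Saha, T. Koren and Y. Mansour. Adversarial dueling bandits.
In \emph{ICML}, 2021.
\bibitem{oops} J. Schmidhuber. Optimal ordered problem solver.
arXiv:cs/0207097.
\bibitem{seldin} Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori.
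Prediction with limited advice and multiarmed bandits with paid observations.
In \emph{ICML}, 2014.
\bibitem{streeter} M. Streeter and D. Golovin. An online algorithm for
maximizing submodular functions. In \emph{NIPS}, 2008.
\bibitem{thune} T. S. Thune and Y. Seldin. Adaptation to easy data in prediction
with limited advice. arXiv:1807.00636.
\bibitem{tornede} A. Tornede, V. Bengs and E. H\"ullermeier. Machine learning
for online algorithm selection under censored feedback. arXiv:2109.06234.
\bibitem{tsuchiya} T. Tsuchiya and S. Ito. A simple and adaptive learning rate
for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its
application to best-of-both-worlds. arXiv:2405.20028.
\bibitem{zs} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for
stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
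\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{thrace}}

Fix a trial and condition on the past. Ties have probability zero. The variable
$\tau_j+b_j$ has hazard rate $q_je^{(z-\tau_j)/2}$ at $z>\tau_j$. Therefore, for
$j\ne m$,
\begin{equation}\label{joint}
P(I=m,\,J=j,\,Z\in dz)
=p_m\,q_je^{(z-\tau_j)/2}\,e^{-H(z)}\,\one\{\tau_j<z<\tau_m\}\,dz .
\end{equation}
On this event $V=1/(q_je^{(z-\tau_j)/2})$. Adding the cases $J=k$ and $I=k$
gives
\[
-\E\lest_k=\int_{\tau_k}^\infty(1-F)e^{-H}dz-\int_{-\infty}^{\tau_k}Fe^{-H}dz .
\]
By (\ref{tail}), the first integrand is $P(Z>z)$, and the second is at most
$F(z)\le P(Z\le z)$. Also $\sum_jp_j\lest_j=0$ always. Hence
\begin{equation}\label{bias}
\E Z-\tau_k\le-\E\lest_k=\E\Big\{\sum_jp_j\lest_j-\lest_k\Big\}.
\end{equation}
From (\ref{joint}), $\int_0^\infty e^{-b/2}db=2$ and $q_j\ge\gamma p_j$, every
arm $m$ satisfies
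\begin{equation}\label{variance}
\E\lest_m^{\,2}\le\frac2{q_m}+\frac2{p_m}\sum_j\frac{p_j^2}{q_j}
\le\frac4{\gamma p_m}.
\end{equation}

The regularizer $-2\sum_j\sqrt{p_j}$ varies by at most $2\sqrt N$ on the simplex
and keeps all $p_j$ positive. Its Bregman divergence is
$\sum_j(\sqrt{p'_j}-\sqrt{p_j})^2/\sqrt{p_j}$. Write $\mathbf p'$ for the
distribution of the next trial. The standard inequality for following the
regularized leader \cite[Theorem 28.5]{ls} gives, for any real loss vectors,
\[
\sum_i\Big(\sum_jp_j\lest_j-\lest_k\Big)\le\frac{2\sqrt N}\eta
+\sum_i\sum_j\Big[(p_j-p'_j)\lest_j
-\frac{(\sqrt{p'_j}-\sqrt{p_j})^2}{\eta\sqrt{p_j}}\Big].
\]
Put $a=\eta\sqrt{p_j}\,\lest_j$. We have $q_j\ge2\gamma\sqrt{p_j/N}$, and
$\eta\le\gamma/\sqrt N$ because $\gamma\ge N/M$. So
$a\ge-\eta\sqrt{p_j}/q_j\ge-1/2$. With $x=\sqrt{p'_j/p_j}$, the bracket equals
\[
\frac{\sqrt{p_j}}\eta\big[a(1-x^2)-(x-1)^2\big]
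\le\frac{\sqrt{p_j}}\eta\,\frac{a^2}{1+a}\le2\eta\,p_j^{3/2}\lest_j^{\,2}.
\]
Now take expectations, and use $\log T=\log W+Z$, (\ref{overhead}),
(\ref{bias}), (\ref{variance}) and $\sum_j\sqrt{p_j}\le\sqrt N$:
\[
R_k(M)\le M\log(1+4\gamma)+\frac{2\sqrt N}\eta+\frac{8\eta M\sqrt N}\gamma
=M\log(1+4\gamma)+8\sqrt{NM/\gamma}.
\]
Substituting $\gamma$ gives both cases. \qed

\subsection{Proof of Theorem \ref{thaudit}}

Define $\Xest_j$ by the formula of Alg.~\ref{audit} for every arm, audited or
not.

\begin{lemma}\label{mix}
For all runtimes, all positive distributions $\mathbf p$ and all
$\lambda\in(0,1/8]$,
\[
\sum_jp_j\,\E e^{\lambda\Xest_j}\le1+178\lambda^2 .
\]
\end{lemma}

\begin{proof}
We have $B'(x)P(\beta>x)=1$. So, for $d\in[0,\infty]$,
\[
\E e^{-\lambda B(\min\{d,\beta\})}=1-\lambda\int_0^de^{-\lambda B(x)}dx .
\]
Averaging first over $\beta$ and then over $Z$, the sum in the lemma equals
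$1+\lambda\int_0^\infty\psi(x)\,dx$, where
\[
\psi(x)=e^{\lambda x}\sum_jp_jP(Z>\tau_j+x)
-e^{-\lambda B(x)}\sum_jp_jP(Z+x<\tau_j).
\]
Set $F(\infty)=1$. As $Z\le\tau_I$, the second sum is at least
\[
\sum_{m,j}p_mp_j\one\{\tau_m+x<\tau_j\}=\sum_mp_m(1-F(\tau_m+x)).
\]
In the first sum, arms with $\tau_j=\infty$ contribute nothing. For the others
we use (\ref{tail}) and $H(\tau_j+x)\ge\lambda F(\tau_j)G(x)$. Omitting the
argument $x$ of $B$ and $G$, we obtain
\begin{align*}
\psi(x)&\le\sum_jp_j(1-F(\tau_j+x))
\big[e^{\lambda x-\lambda F(\tau_j)G}-e^{-\lambda B}\big]\\
&\le\lambda e^{\lambda x}\sum_jp_j\big(x+B-F(\tau_j)G\big)_+ ,
\end{align*}
where the last step uses $e^a-e^b\le e^a(a-b)$. For every $u\in[0,1]$, the arms
with $F(\tau_j)\le u$ have total probability at most $u$. Since $x\le B$, the
last sum is therefore at most $\int_0^1(2B-uG)_+du\le2B^2/G$. Substituting
$r=e^{x/8}$,
\[
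\int_0^\infty\psi\,dx\le\lambda\int_0^\infty\frac{2e^{x/8}B^2}{G}\,dx
=512\lambda\int_1^\infty\Big(\frac r{r^2+1}-\frac1{r+1}\Big)dr
=256\lambda\log2 .
\]
This is less than $178\lambda$.
\end{proof}

Arm $j$ is audited with probability $\alpha_j$, independently of $\Xest_j$.
Given the past, the expected change of $\sum_jv_j$ in a trial is thus
\[
\sum_j\alpha_jv_j\big(e^{-178\lambda^2}\E e^{\lambda\Xest_j}-1\big)\le0,
\]
by Lemma~\ref{mix} and $p_j\propto\alpha_jv_j$. So the final weight of arm $k$
satisfies $\E v_k\le1$, and $\E\log v_k\le0$ by Jensen's inequality.

As $\tau_k$ is finite and $Z\ge\min_j\tau_j$, each $\Xest_k$ is bounded below.
Since $\E B(\min\{d,\beta\})=d$, its mean given $Z$ and the past is $Z-\tau_k$.
Hence
\[
0\ge\E\log v_k=\log\pi_k+\lambda\alpha_k\sum_i
\big(\E Z(i)-\tau_k(i)-178\lambda\big).
\]
Finally, $T\le e^Z(W+|A|e^\beta)\le e^ZW(1+|A|e^\beta)$. Together with
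(\ref{overhead}), this gives
\begin{equation}\label{auditcost}
\E\log T\le\E Z+2\lambda+8\max_j\alpha_j+\E\log(1+|A|).
\end{equation}
The last two displays prove (\ref{general}).

For the stated parameters, all $\alpha_j$ are equal and at most $1$, and
$8+\log(1+N)\le14\log N$. So (\ref{general}) is at most
$22.5\,\theta M+23\sqrt{M/\theta}\,\log N$. Here
$\theta M\le(M\log N)^{2/3}$, while $\sqrt{M/\theta}\,\log N$ equals the maximum
in the theorem. \qed

\subsection{Proof of Theorem \ref{thracelow}}

Fix a selector, and let $R$ be its worst-case regret over the admitted runtimes.
Its expected regret on any random runtimes from that class is also at most $R$.
We regard its random seed as part of the past from the start. The following
construction applies to both the race and the overtime game.

\paragraph{The instances.}
Let $a=1/20$, $\rho=e^{2a}$, $\Lambda>0$ and $\Delta\in(0,1/2]$. In each trial,
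independently, set
\[
\tau_j=Y+\xi_j+a\,d_j ,
\]
where all variables on the right are independent. The common term $Y$ has
density $f(y)=\frac2\Lambda\sin^2(\pi y/\Lambda)$ on $[0,\Lambda]$, each $\xi_j$
is uniform on $[0,a]$, and $d_j\in\{0,1\}$. Under $P_0$ all bits $d_j$ are fair.
Under $P_k$ the only change is that $d_k=0$ with probability $(1+\Delta)/2$. All
runtimes of the trial lie in $[e^Y,\rho e^Y]$.

Call arm $j$ \emph{probed} if it receives time at least $e^{Y+\xi_j}$. Let $I$
now denote the first arm to receive time $e^Y$, with ties broken by index. No
arm can finish earlier, so $I$ depends only on $Y$ and the past.

Call the trial \emph{quiet} if some arm $j$ finishes, and the other arms
together receive less than $t_j/\rho$ in the whole trial. In that case $j=I$,
and no other arm is probed. Otherwise call it \emph{loud}. Let $D$ be the set of
probed arms in a loud trial, let $D=\emptyset$ in a quiet one, and put
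$\nu=|D|$.

The \emph{record} of a quiet trial is $(I,t_I)$. The record of a loud trial
consists of $Y$, all the $\xi_j$, the set $D$, and the bits $d_j$ for $j\in D$.
Given the past, the record determines $I$, $D$ and everything the selector sees.

\begin{lemma}\label{hard}
In each trial, conditionally on the seed and the past records:
\begin{itemize}
\item[(i)] $\log T\ge\tau_I+\frac12\log(1+\nu)$.
\item[(ii)] The likelihood ratio of the record, $P_k$ against $P_0$, lies in
$[\frac12,\frac32]$. The Kullback--Leibler divergence in either direction is at
most $\Delta^2(P_0(k\in D)+h_k)$, where $h_k\ge0$ and
$\sum_kh_k\le\Lambda^{-2}$.
\item[(iii)] $\E_0\nu\le\kappa\,\E_0\log(1+\nu)$, with $\kappa=5$ in the race
game and $\kappa=2N$ in the overtime game.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In a quiet trial $T\ge t_I$. In a loud trial
$T\ge e^Y\max\{1+1/\rho,\nu\}$ and $t_I\le\rho e^Y$. As $\rho<1.11$, it follows
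that $T/t_I\ge\sqrt{1+\nu}$.

(ii) Given $Y$ and $\xi$, whether a particular loud record occurs depends only
on the bits that it lists. Its likelihood ratio is therefore $1\pm\Delta$ if
$k\in D$, and $1$ otherwise.

Let $\mathcal Q_j$ be the set of $t$ for which the trial would be quiet if
$t_j=t$ and no other arm could finish. The other runtimes are in fact at least
$t_j/\rho$. So the actual trial is quiet with $I=j$ if and only if
$t_j\in\mathcal Q_j$. The sets $\mathcal Q_j$ are disjoint: $t\in\mathcal Q_j$
implies that, on the schedule followed while no arm has finished, arm $j$
receives time $t$ strictly before any other arm.

A quiet record with $I\ne k$ thus has ratio $1$. One with $I=k$ has ratio
$1+\Delta\frac{g_0-g_1}{g_0+g_1}(\tau_k)$, where $g_d$ is the density of
$Y+\xi_k+ad$. Writing $L$ for the ratio, we get $|L-1|\le\Delta$ and
\[
\E_0(L-1)^2=\Delta^2(P_0(k\in D)+h_k),\qquad
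h_k=\int_{\log\mathcal Q_k}\frac{(g_0-g_1)^2}{2(g_0+g_1)} .
\]
Both $L\log L-L+1$ and $L-1-\log L$ are at most $(L-1)^2$ when $L\ge1/2$, which
bounds both divergences. By disjointness, and because adding $\xi_k$ cannot
increase the Hellinger distance,
\[
\sum_kh_k\le\int(\sqrt{g_0}-\sqrt{g_1})^2
\le\int\big(\sqrt{f(y)}-\sqrt{f(y-a)}\big)^2dy
\le a^2\!\int\big((\sqrt f)'\big)^2=\frac{a^2\pi^2}{\Lambda^2}.
\]

(iii) We have $\one\{\nu\ge1\}\le\log(1+\nu)/\log2$. With $\nu\le N$, this
settles the overtime game. In the race game, the moment at which arm $j$ would be
probed is a strictly increasing function of $\xi_j$ wherever it is finite. So,
given $Y$ and almost every $\xi$, arms are probed one at a time in a fixed order.
Each has $d_j=0$ with probability $1/2$, in which case it finishes at once and
ends the trial. Any trial with two probed arms is loud, so
$P_0(\nu\ge m+1)\le\frac12P_0(\nu\ge m)$ for $m\ge2$. Hence
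$\E_0\nu\le3P_0(\nu\ge1)$, and $3/\log2<5$.
\end{proof}

Let $\Gamma=\sum_i\log(1+\nu(i))$, and let $M_k$ be the number of trials with
$I=k$. Since $I$ is independent of the $\xi_j$ and $d_j$ of its trial, part (i)
gives
\begin{equation}\label{twobounds}
R\ge\tfrac12\E_0\Gamma,\qquad
R\ge\tfrac\Delta{40}\,\E_k(M-M_k)+\tfrac12\E_k\Gamma\quad(k=1,\dots,N).
\end{equation}

\paragraph{Part (a).}
By the chain rule, parts (ii) and (iii), and (\ref{twobounds}), the laws of the
whole sequence of records satisfy
\[
\frac1N\sum_k\KL(P_0\|P_k)\le\frac{2\kappa R\Delta^2}N+\frac{M\Delta^2}{N\Lambda^2}.
\]
Choose
\[
\Delta=\min\Big\{\frac12,\ \frac\Lambda4\sqrt{\frac NM},\
\Big(\frac N{\kappa M}\Big)^{1/3}\Big\}.
\]
The second term of the bound is then at most $1/16$. If the first exceeds
$1/16$, then $R>N/(32\kappa\Delta^2)\ge\Delta M/32$. Otherwise, by Pinsker's and
Jensen's inequalities, the average total variation distance between $P_0$ and
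$P_k$ is at most $1/4$. Then
$\frac1N\sum_k\E_kM_k\le M/N+M/4\le3M/4$, and we apply (\ref{twobounds}). In
both cases
\begin{equation}\label{basic}
R\ge\Delta M/160 .
\end{equation}
Taking $\kappa=5$ and $\Lambda=\log\lmax-2a\ge\frac12\log\lmax$ proves (a).

\paragraph{Part (b).}
Put $\mu=r/\log r\in[e,r]$, and let all runtimes be independent and exponential
with mean $\mu$. Whatever the schedule, $T$ is then exponential with mean $\mu$.
At most $T$ arms receive one unit of time in a trial. So there is an arm $k$ for
which the probability that this happens in some trial is at most
$M\mu/N=1/\log r$.

Replace every $t_k(i)$ by $\min\{t_k(i),1\}$, and let $T'$ be the new duration
of a trial. The two plays coincide with probability at least $1-1/\log r$. Let
$\phi(t)$ be $\log t$ clipped to $[0,\log\mu]$. From
$P(T<\mu e^{-x})\le e^{-x}$ we get $\E\phi(T)\ge\log\mu-1$, and hence
$\E\phi(T')\ge\log\mu-2$. Within a trial, the truncation has no effect before
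time $1$. So $P(T'<e^{-x})\le e^{-x}$ for $x>0$, and the negative part of
$\log T'$ has mean at most $1$. Thus $\E\log T'\ge\log\mu-3$ in every trial,
while arm $k$ has log runtime at most $0$. \qed

\subsection{Proof of Theorem \ref{thoverlow}}

With $\kappa=2N$ and $\Lambda$ large, (\ref{basic}) gives $R\ge M^{2/3}/320$.
This proves the theorem for $N$ below any fixed constant. We may therefore
assume that $N$ is large. Write $n=\log N$.

\paragraph{The case $M\ge n^2$.}
Use the instances of Lemma~\ref{hard} with $\Lambda=\sqrt M$ and
$\Delta=\frac14(n^2/M)^{1/3}$. We claim that $R\ge\Delta M/320$, which is the
required bound. Suppose not. By (\ref{twobounds}) and Markov's inequality,
\begin{equation}\label{good}
P_k(M_k>M/2\ \text{ and }\ \Gamma\le\Delta M)\ge1/2\quad\text{for all }k.
\end{equation}
Put $m=\lceil4\Delta M/n\rceil$. Let $\sigma_k$ be the trial in which $k\in D$
for the $m$-th time, or $M$ if there is no such trial. Let $\mathcal E_k$ be the
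event that both of the following hold over the trials $1,\dots,\sigma_k$:
\begin{itemize}
\item the sum of $\log(1+\nu)$ is at most $\Delta M$;
\item either $k\in D$ occurs $m$ times, or $I=k$ occurs more than $M/2$ times.
\end{itemize}
This event is determined by the records up to $\sigma_k$, and it contains the
event in (\ref{good}).

Few of the events $\mathcal E_k$ can occur together. At most one arm has
$M_k>M/2$. For the others, consider the longest initial segment of trials over
which the sum of $\log(1+\nu)$ is at most $\Delta M$. It has at most
$2\Delta M/n\le m/2$ trials with $\nu>\sqrt N$. Over its remaining trials, the
sum of $\nu$ is at most $\sqrt N\Delta M/\log2$. An arm that lies in $D$ at
least $m$ times in the segment contributes at least $m/2\ge2\Delta M/n$ to this
sum. So there are at most $n\sqrt N$ such arms. For large $N$ it follows that
\[
\sum_kP_0(\mathcal E_k)\le1+n\sqrt N\le N^{2/3}.
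\]

Fix $k$ with $P_0(\mathcal E_k)\le N^{-1/3}$. Let $\mathcal K$ be the divergence
$\KL(P_k\|P_0)$ for the records stopped at $\sigma_k$. Data processing, applied
to $\mathcal E_k$, gives $\mathcal K\ge n/6-\log2$. On the other hand,
Lemma~\ref{hard}(ii) gives $P_0(k\in D)\le2P_k(k\in D)$ in each trial,
conditionally on the past. The event $k\in D$ occurs at most $m$ times up to
$\sigma_k$. By the chain rule,
\[
\mathcal K\le\Delta^2(2m+M/\Lambda^2)\le8\Delta^3M/n+3\Delta^2\le n/8+1 .
\]
For large $n$ the two bounds contradict each other.

\paragraph{The case $M\le n^2$.}
Call the sequence in which every runtime equals $1$ the \emph{flat} sequence.

\begin{lemma}\label{needle}
Fix a selector and a set of $N$ arms, possibly among others. Let
$Q=\sum_{i\le M}P(T(i)>N^{1/4})$ on the flat sequence. If a positive integer
$m\le\min\{M,N^{1/4}/4\}$ satisfies $mQ\le M/4$, then
$R_k(M)\ge\frac m4\log N$ for some runtimes and some arm $k$ in the set.
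\end{lemma}

\begin{proof}
Mark the $m$ trials with the smallest values of $P(T(i)>N^{1/4})$. These values
sum to at most $1/4$. In a trial with $T\le N^{1/4}$, at most $N^{3/4}$ arms
receive time $N^{-1/2}$. By averaging over the set, there is an arm $k$ that
receives this much time in some marked trial with probability at most
$1/4+mN^{-1/4}\le1/2$.

Lower the runtime of $k$ to $N^{-1/2}$ in the marked trials. With probability at
least $1/2$ the play is unchanged, and then each marked trial contributes at
least $\frac12\log N$ to the regret. No trial ever contributes a negative
amount, because $k$ is always a fastest arm.
\end{proof}

Take $m=\lceil\sqrt M\rceil$. Then $m\le M$, and $m\le2n\le N^{1/4}/4$ for large
$N$. If $mQ\le M/4$, the lemma gives $R\ge\frac14\sqrt M\,n$. Otherwise
$Q>\sqrt M/8$. On the flat sequence $T\ge1$, so the regret there is at least
$Qn/4\ge\sqrt M\,n/32$. \qed

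\subsection{Proof of Theorem \ref{thinf}}

\paragraph{Upper bound.}
Put $\delta=\varepsilon/193$ and $\pi_j=2\cdot4^{-n_j}$. There are $2^{n-1}$
arms with $n$ digits, so $\sum_j\pi_j=1$. Replace each arm $j$ by a process that
gives share $1-\delta$ to $j$, and share $\delta$ to a Levin search, that is, to
the static share $\boldsymbol\pi$. The selector can simulate these processes at
no greater cost, by advancing each real arm as far as its most advanced copy.
Their log runtimes satisfy, for all $j$ and $k$,
\begin{equation}\label{wrap}
\tau'_k\le\tau_k+2\delta,\qquad\tau'_j\le\tau_k+2n_k+\log(1/\delta).
\end{equation}

Let $L_{-1}=0$ and $L_r=2^{2^r}$. Epoch $r\ge0$ consists of the trials
$L_{r-1}<i\le L_r$. In epoch $r$, run a fresh copy of \AuditTA{} on the
processes with $n_j\le L_r$, using the weights $\pi_j$ and
\[
\lambda=\delta,\qquad\alpha_j=\frac{\delta}{2^rn_j}.
\]
The audited set has the form $\{j:n_j\le m\}$, which has $2^m-1$ elements. Hence
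\[
\E\log(1+|A|)=\log2\sum_{m\le L_r}\frac\delta{2^rm}\le2\delta .
\]

Fix $k$ and write $n=n_k$. The epochs with $L_r<n$ contain fewer than $n$ trials
in all. By (\ref{auditcost}), (\ref{wrap}) and $Z\le\tau'_I$, each such trial
has regret at most $2n+\log(1/\delta)+12\delta$. In any other epoch, complete or
not, (\ref{general}) and (\ref{wrap}) bound the regret by $192\delta$ per trial
plus $2^{r+1}n^2/\delta^2$. Over the epochs begun by trial $M$, the sum of $2^r$
is at most $4\log_2(2M)$. With $x=12n^2/\delta^2$ we obtain
\[
R_k(M)\le192\,\delta M+x\log(2M)+n\big(2n+\log(1/\delta)\big).
\]
The claim follows from $x\log(2M)\le\delta M+x\log(2x/\delta)$.

\paragraph{Lower bound.}
Suppose that, for every $\zeta>0$, we have $\Phi(n)\le\zeta n^2\log n$ for all
large $n$. Fix $\zeta$, let $M$ be large, and consider any integer
$n\in[M^{1/2},M^{2/3}]$. Then
\[
CM+\Phi(n)\le\zeta n^2\log M .
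\]
Apply Lemma~\ref{needle} to the $N=2^{n-1}$ arms with $n$ digits, with
$m=\lceil8\zeta n\log M\rceil$, and write $Q_n$ for the corresponding $Q$. For
large $M$, uniformly in $n$, we have $m\le\min\{M,N^{1/4}/4\}$ and
$\frac m4\log N>\zeta n^2\log M$. The conclusion of the lemma would contradict
the assumed regret bound. Therefore
\[
Q_n>\frac M{4m}\ge\frac M{36\,\zeta n\log M}.
\]
On the flat sequence $T\ge1$, so
$\log T\ge\frac{\log2}4\sum_{n\ge2}\one\{T>2^{(n-1)/4}\}$. Summing over trials
and over our range of $n$, the regret against arm $1$ on this sequence gives
\[
CM+\Phi(1)\ge\frac{\log2}4\sum_nQ_n
\ge\Big(\frac16-o(1)\Big)\frac{M\log2}{144\,\zeta}.
\]
This fails for small $\zeta$ and large $M$. \qed

\end{document}
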